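# A Cubic Threshold for Bilinear Separation by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uncoupled bilinear programming algorithm of Bennett and Mangasarian seeks two separating planes by alternating between linear programs. It is analyzed here, with each linear program solved to optimality, on its original test problem: $m$ uniform points on a sphere in $R^n$, $n\ge10$, labeled by a wedge. Suppose it is given a warm start, such as a suitably scaled true plane. For every small enough $\varepsilon>0$, with probability tending to one, it finds an exact separation when $m=n^{3-\varepsilon}$ and stops without one when $m\ge n^{3+\varepsilon}$. The failure also occurs from every bounded start. When a warm run fails in this way, its testing error is of order $m^{-1/3}$, and $m$ times the cube of the error has an explicit chi-square limit law. Adding noiseless training points can thus raise the testing error by a factor of nearly $n$.

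## 1 Introduction

Our question is this: if two point sets are generated at random so that two planes separate them, does the algorithm of Bennett and Mangasarian [3] keep finding such planes as the sets grow? Deciding separability by two planes is NP-complete [4, 12]. In [3] the problem is written as a bilinear program and attacked by an alternating linear programming algorithm, UBPA. It was tested on up to 1000 random points on spheres in 10 to 100 dimensions. It never failed, and its testing error fell as points were added.

We show that both observations are reversed when the number of points $m$ passes $n^3$. For warm starts, defined in Section 2, the results are as follows.

| Number of points | Outcome, with probability tending to one | Testing error |
|---|---|---|
| $m=n^a$, $1<a<3$ | exact separation, if $a$ is close to 3 | at most $n^{1-a+o(1)}$ |
| $m=n^a$, $a>3$, or $n$ fixed | no separation, objective of order $m$ | asymptotically $(\lambda\chi_1^2/m)^{1/3}$ |

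The constant $\lambda$ is explicit, and tends to $1/(12\pi)$ for orthogonal planes in high dimension.

The exponent 3 has a simple origin. The algorithm locates the directions of the planes almost at once, and then slowly shrinks a margin $\delta$. The objective is nearly constant along this path, so the motion is decided by three small terms. A deterministic term of size $\delta^3$ and an overfitting term of size $\delta n/m$ both shrink the margin. Sampling noise of size $\delta^{3/2}m^{-1/2}$ has either sign. There is a range of $\delta$ in which the noise dominates both other terms exactly when $m\gg n^3$.

We know of no earlier analysis of UBPA on random data. Other algorithms learn two halfspaces under symmetric or Gaussian distributions [2, 14, 16], and under arbitrary distributions in subexponential time [1], but those results say nothing about this one. For smooth nonconvex losses with nondegenerate critical points, large samples reproduce the population landscape on bounded sets [13]. Here the algorithm follows an unbounded valley, where that theory does not apply. Learning curves that rise are surveyed in [9]; the best known examples peak at the interpolation threshold, which here would be $m\asymp n$. Added observations create spurious minima in specially constructed matrix completion problems [18]. Our rate $m^{-1/3}$ recalls the cube root asymptotics of Kim and Pollard [7], though it describes where an algorithm stops rather than a global minimizer.

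Section 2 derives an equation of motion for the margin. Section 3 treats large samples. Sections 4 and 5 treat samples below the threshold. Standard probabilistic estimates, labeled (A1)–(A5), are collected in the Appendix.

We close with notation. Scalar products are written $wx$, and $t_+=\max\{t,0\}$, $t_-=(-t)_+$. For $j\in\{1,2\}$ put $j'=3-j$. The symbol $P$ denotes the uniform law on the sphere of radius $\sqrt n$ and its expectation, and $P_m$ denotes the sample average. An affine function $\ell=wx+c$ has norm $\|\ell\|=(|w|^2+c^2)^{1/2}$. Throughout, $0<\varepsilon<1/10$ is fixed, $m\to\infty$, and
$$10\le n\le m^{1-3\varepsilon},\qquad L=\log m,\qquad \nu=nL^2/m .$$
Positive constants $c,C$ may depend on the parameters $\rho_0,\Lambda$ below, and $\tilde O$ hides a power of $L$. An event is *overwhelming* if its complement has probability smaller than every power of $1/m$. We work on the overwhelming events (A2)–(A5). Statements about plane 1 hold symmetrically for plane 2.

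## 2 The Test Problem and the Path of the Algorithm

The following is program (13) of [3] on the data used there, with the sphere rescaled.

**Problem 2.1 (Random wedge problem)** *Let $u_1,u_2$ be unit vectors with $\rho=u_1u_2$ and $|\rho|\le\rho_0<1$. Put $s_j=u_jx$ and $W=\{s_1>0,\ s_2>0\}$. Draw $m$ independent points from $P$. Let $\mathcal A$ consist of those in $W$ and $\mathcal B$ of the others. Minimize $z^1z^2$ subject to*
$$w^ja\ge\gamma^j+1,\qquad w^jb-\gamma^j+1\le z^j_b,\qquad z^j_b\ge0\qquad(a\in\mathcal A,\ b\in\mathcal B,\ j=1,2).\tag1$$

The minimum is almost surely zero. Put $h_j=(w^jx-\gamma^j-1)/2$, and let $\mathcal K$ be the cone of affine functions that are nonnegative on $\mathcal A$. Eliminating $z^j$ gives $z^1z^2=4mf$, where
$$f(h_1,h_2)=P_m\big[1_{W^c}(1+h_1)_+(1+h_2)_+\big],\qquad h_1,h_2\in\mathcal K.\tag2$$
The planes are $h_j=-1/2$. Their *testing error* is the $P$-measure of the symmetric difference of $W$ and $\{h_1>-1/2,\ h_2>-1/2\}$.

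A minimizer of $f(\cdot,h)$ over $\mathcal K$ is a *best response* to $h$. A pair is *stationary* if each member is a best response to the other.

**Algorithm 2.1 (UBPA with exact subproblems [3])** *Given $h^0\in\mathcal K$, let $h^{k+1}$ be any best response to $h^k$. Stop at a stationary pair.*

This alternation is also known as mountain climbing [8]. It is finite when vertex solutions are used [3, Theorem 2.1]. A *run* is any such finite sequence.

**Definition 2.1 (Admissible and warm runs)** *Fix a constant $\Lambda$. A run is admissible if $f(h^0,h^1)\le\Lambda$. It is warm if also $T_0\le\|h^0\|\le m^{1/4}$, where $T_0$ is the constant of Corollary 2.1.*

Bounded starts are admissible for suitable $\Lambda$, since $f(h^0,0)\le1+C\|h^0\|$. So is the true plane $h^0=Ts_2$ for $1\le T\le m^{-\varepsilon}/\nu$, with $\Lambda$ independent of $T$. Indeed, by (A4),
$$f(Ts_1,Ts_2)\le\sum_jP_m\big[1\{-1/T<s_j\le0\}(1+T(s_{j'})_+)\big]=O(1).$$

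**Lemma 2.1 (Location of large pairs)** *There is a constant $\delta_*>0$ with the following property. Let $h_1,h_2\in\mathcal K$, $f\le\Lambda$, $\delta_j=1/\|h_j\|$ and $\delta:=\min_j\delta_j\le\delta_*$. Then, after exchanging $h_1,h_2$ if necessary,*
$$h_j=(s_j+\ell_j)/\delta_j,\qquad \delta_j+\|\ell_j\|\le C(\delta_{j'}+\nu).\tag3$$

**Proof.** Take orthonormal coordinates on a 4-dimensional space containing $u_1,u_2$ and both gradients, with first axis $u_1$. Let $Q=[-1,1]^4$.

We first show that $\delta_j$ and $\|\ell_j\|$ tend to zero as $\delta\to0$ and $m\to\infty$. Put $\alpha_j=1/(1+\|h_j\|)$, and pass to a subsequence on which $u_2$, $\alpha_j$ and $\hat h_j=\alpha_jh_j$ converge in these coordinates. By (A1) and (A2), every fixed subcube of $Q$ holds a positive fraction of the sample. So in the limit $\hat h_j\ge0$ on $W\cap Q$. Since $\|\hat h_j\|=1-\alpha_j$, the function $\alpha_j+\hat h_j$ is positive in the interior of $W\cap Q$.

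Since $\alpha_1\alpha_2f\to0$, these two functions are not both positive anywhere in $Q\setminus\overline W$. They are therefore positive multiples of $s_1$ and $s_2$ in some order. Finally $\hat h_j(0)=-\alpha_j\ge0$ forces $\alpha_j=0$, which proves the claim.

Now write $\delta_1h_1=\alpha s_1+\ell^\perp$, where $\alpha=1-\|\ell_1\|^2/2$ and $\ell^\perp$ does not involve the first coordinate. Choose a box $[-c,c]\times Q'\subset Q$ of fixed size on which $s_2\ge c$, so that $1+h_2\ge c/(2\delta_2)$ there. Within this box, the set $\{s_1\le0,\ h_1>-1/2\}$ has $P_m$-measure $O(\delta_2)$, and $\{s_1>0,\ h_1<0\}$ has no sample point. Applying (A2) and integrating in $s_1$ gives
$$\int_{Q'}\big[(\delta_1/2+\ell^\perp)_++(\ell^\perp)_-\big]\le C(\delta_2+\nu).$$
The integrand is at least $\max\{\delta_1/2,|\ell^\perp|\}$, and (3) follows. □

For any pair written as $h_j=(s_j+\ell_j)/\delta_j$, define
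$$y_j=(\delta_j+s_j+\ell_j)_+,\qquad G=P_m[1_{W^c}y_1y_2]=\delta_1\delta_2f,\qquad N_j=P_m[1_{W^c}\,y_{j'}1\{y_j>0\}].$$
A superscript $0$ on these quantities means that $\ell_1,\ell_2$ are replaced by zero. With $p_0$ and $x'$ as in (A1), put
$$J_1(\ell)=p_0\,\mathbb E[(s_2(x'))_+\ell(x')],\qquad \kappa=J_1(1),\qquad \eta=\delta^{1/2}+m^{-\varepsilon/5},$$
$$Y_1(a,\ell)=P_m\big[1\{s_1\le0\}(s_2)_+\big(1\{a+s_1+\ell>0\}-1\{a+s_1>0\}\big)\big].$$

**Lemma 2.2 (Expansion about the true planes)** *Let $\delta_1\asymp\delta_2\asymp\delta\in[m^{\varepsilon/2}\nu,\delta_*]$. If $\|\ell_2\|=O(\delta)$, then for every affine $\ell$,*
$$P_m[1_{W^c}1\{s_1>-\delta_1\}\,y_2\ell]=\delta_1J_1(\ell)+O(\delta\eta\|\ell\|).\tag4$$
*If $\ell_1,\ell_2$ are any affine functions of norm $O(\nu)$, then*
$$G=G^0+\delta_1J_1(\ell_1)+\delta_2J_2(\ell_2)+\tilde O(\delta\nu\eta),\tag5$$
$$N_1=N_1^0+Y_1(\delta_1,\ell_1)+\tilde O(\delta\nu),\qquad Y_1(\delta_1,\ell_1)=\tilde O(\nu).\tag6$$

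**Proof.** In (4), replace $1_{W^c}y_2$ by $1\{s_1\le0\}(s_2)_+$. The change is at most $|\delta_2+\ell_2|$. It occurs only on $\{-\delta_1<s_1\le0\}\cup\{s_2\le0,\ y_2>0\}$, which has $P_m$-measure $O(\delta\log(1/\delta))$ by (A1) and (A2). By (A3) the error is $O(\delta^2\log^2(1/\delta)\|\ell\|)$. By (A1) and (A4), what remains is $\delta_1J_1(\ell)+(O(\delta^2)+\tilde O(\sqrt{\delta\nu}))\|\ell\|$. This proves (4).

The set $S=\{|\delta_1+s_1|\le|\ell_1|\}$ has $P_m$-measure $\tilde O(\nu)$ by (A2) and (A3). Moreover,
$$|y_1-y_1^0-1\{s_1>-\delta_1\}\ell_1|\le1_S|\ell_1|,\qquad y_2\le2L+|\ell_2|.$$
So replacing $\ell_1$ by zero changes $G$ by the left side of (4) at $\ell=\ell_1$, up to $\tilde O(\nu^2)$. Doing the same for $\ell_2$ gives (5).

For (6), first replace $y_2$ by $y_2^0$ in $N_1$. This changes the summand by at most $|\ell_2|$ on a set of measure $\tilde O(\delta)$. The indicators of $y_1>0$ and $y_1^0>0$ differ only on $S$, and $1_{W^c}y_2^0$ is within $\delta_2$ of $1\{s_1\le0\}(s_2)_+$. Both claims follow. □

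**Lemma 2.3 (Properties of a best response)** *In Lemma 2.1, let $\delta_*$ be small enough, let $\delta\ge m^{\varepsilon/2}\nu$, and let $h_1$ be a best response to $h_2$. Then*
$$\|\ell_1\|=O(\nu),\qquad 0\le G-\delta_1N_1\le\tilde O(\delta\nu).\tag7$$

**Proof.** Compare $h_1$ with $s_1/\delta_1\in\mathcal K$. By convexity the left side of (4) is nonpositive at $\ell=\ell_1$, so $J_1(\ell_1)\le C\eta\|\ell_1\|$. The coefficient of $s_1$ in $\ell_1$ is only $-\|\ell_1\|^2/2$, so $J_1(|\ell_1|)\ge c\|\ell_1\|$. Hence $J_1((\ell_1)_-)\ge c\|\ell_1\|/3$.

By the Cauchy–Schwarz inequality, for a smaller $c$ the event $\{s_2(x')>c,\ \ell_1(x')<-c\|\ell_1\|\}$ has probability at least $c$. Then (A1) gives $P(W\cap\{h_1<0\})\ge c'\|\ell_1\|$. This set has no sample point, so its measure is at most $\nu$.

Next, $t\mapsto\delta_1\delta_2f(th_1,h_2)$ is minimal at $t=1$. Its right derivative there is $G-\delta_1N_1$. Its left derivative is smaller by $\delta_1P_m[1_{W^c}y_21\{h_1=-1\}]$, which is $\tilde O(\delta\nu)$ because $\{h_1=-1\}\subset S$. □

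The motion of the margin is governed by
$$D(a)=X(a)-\beta a^3,\qquad\beta=\frac{p_0(3-\rho)}6,\qquad X(a)=\sum_j(P_m-P)\big[1\{-a<s_j\le0\}(s_{j'})_+(a+2s_j)\big].\tag8$$
We write $\mathcal E$ for any term of size $O(\delta^3\eta)+\tilde O(\delta^{3/2}(\eta/m)^{1/2})$, and $\delta^{(k)}=1/\|h^k\|$.

**Proposition 2.1 (Equation of motion)** *For a small constant $\delta_0$ the following hold.*

*(i) A stationary pair with $f\le\Lambda$ and $m^\varepsilon\nu\le\delta\le\delta_0$ satisfies*
$$0\le D(\delta_2)+\mathcal E+\sum_j\delta_j\big(2J_j(\ell_j)-Y_j(\delta_j,\ell_j)\big)+\tilde O(\delta\nu\eta)\le\tilde O(\delta\nu).\tag9$$

*(ii) In an admissible run, if $k\ge2$ and $\delta=\delta^{(k)}\in[m^\varepsilon\nu,\delta_0]$, then*
$$\tfrac\kappa2\big[(\delta^{(k+1)})^2-(\delta^{(k-1)})^2\big]=D(\delta)+\mathcal E+\tilde O(\delta\nu).\tag{10}$$

*The pair in (i), and both pairs containing $h^k$ in (ii), have $|\delta_1-\delta_2|=O(\delta\eta)$ and $f=\kappa+O(\eta)\ge\kappa/2$.*

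**Proof.** By Lemmas 2.1 and 2.3, all these pairs have $\|\ell_j\|=O(\nu)$. Let $M_j(a)=P_m[1\{-a<s_j\le0\}(s_{j'})_+]$. By (A1),
$$\mathbb EM_j(a)=\kappa a-p_0\rho a^2/4+O(a^3).$$
Splitting $W^c$ into its three quadrants and using (A4) gives
$$G^0=\int_0^{\delta_1}M_1+\int_0^{\delta_2}M_2+\tfrac{p_0}4\delta_1\delta_2(\delta_1+\delta_2)+\mathcal E,$$
$$\delta_1N_1^0=\delta_1M_1(\delta_1)+\tfrac{p_0}4\delta_1\delta_2(2\delta_1+\delta_2)+\mathcal E.$$
Thus $G=\kappa(\delta_1^2+\delta_2^2)/2+O(\delta^2\eta)$ and $\delta_jN_j=\kappa\delta_j^2+O(\delta^2\eta)$. Together with (7), this proves the last assertion.

Put $\Psi_j(\delta_1,\delta_2)=G^0-\delta_jN_j^0$. Apply (A4) also to the interval between $-\delta_1$ and $-\delta_2$, whose length is $O(\delta\eta)$. We obtain
$$\Psi_j(\delta_1,\delta_2)=\Psi_j(\delta_2,\delta_2)+(-1)^j\tfrac\kappa2(\delta_1^2-\delta_2^2)+\mathcal E,$$
$$\Psi_1(\delta_2,\delta_2)+\Psi_2(\delta_2,\delta_2)=X(\delta_2)+\big(\tfrac{p_0\rho}6-\tfrac{p_0}2\big)\delta_2^3+\mathcal E=D(\delta_2)+\mathcal E.$$
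Adding (7) for the two planes and using (5) and (6) gives (9). In (ii), say $h^k$ belongs to plane 2. By (5)–(7), both $\Psi_2(\delta^{(k-1)},\delta)$ and $\Psi_1(\delta^{(k+1)},\delta)$ are $\tilde O(\delta\nu)$. Their sum gives (10). □

**Corollary 2.1 (Warm runs keep a small margin)** *For a large constant $T_0$, every warm run has $\delta^{(k)}\le\delta_0$ for all $k$.*

**Proof.** By (3) we can choose $T_0$ so that this holds for $k\le2$. If $\delta^{(k+1)}$ is the first exception, then $c\delta_0\le\delta^{(k)}\le\delta_0$. The right side of (10) is negative in that range. Hence $\delta^{(k+1)}<\delta^{(k-1)}\le\delta_0$, a contradiction. □

## 3 Failure Above the Threshold

The noise in (8) turns out to be a Brownian motion in the variable $a^3$. Put
$$\sigma^2=\frac{p_0(1-\rho^2)n}{3(n-1)}.$$

**Lemma 3.1 (Brownian limit of the noise)** *If $a\to0$ and $ma\to\infty$, then $\sigma^{-1}(m/a^3)^{1/2}X(av^{1/3})$ converges in law to a standard Brownian motion $B(v)$, uniformly on compact subsets of $v>0$. Also $\mathbb E\sup_{b\le a}X(b)^2\le Ca^3/m$ for all $a\le1$.*

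**Proof.** The two terms in (8) have disjoint supports, and $\mathbb E(s_2(x'))_+^2=(1-\rho^2)n/(2(n-1))$. For $b\le b'$,
$$\int_0^b(b-2t)(b'-2t)\,dt=b^3/3,$$
which does not depend on $b'$. Hence $m\operatorname{Cov}(X(b),X(b'))=\sigma^2b^3+o(a^3)$ uniformly for $b\le b'=O(a)$.

The functions in (8) form a VC class of bounded index. For parameters $O(a)$, its envelope has second moment $O(a^3)$ and fourth moment $O(a^5)$, so $ma\to\infty$ gives Lindeberg's condition. The functional central limit theorem for changing classes and the maximal inequality [15, Theorems 2.11.22 and 2.14.1] give the two claims. □

**Theorem 3.1 (Failure of UBPA)** *Let $n\le m^{1/3-\varepsilon}$. With probability tending to one, every admissible run with $\|h^0\|\le m^{1-2\varepsilon}/n^2$ stops with $z^1z^2\ge cm$, at planes that misclassify training points.*

**Proof.** Let $m^{2\varepsilon-1}n^2\le a\le m^{-1/3}$. For $\delta\asymp a$, the error terms in (10) are $o((a^3/m)^{1/2})$. Call an interval $I=[av^{1/3},av'^{1/3}]$ a *barrier* if $D\ge c'(a^3/m)^{1/2}$ on $I$. Here $v$, $v'-v$ and $c'$ lie between positive constants.

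Suppose $\delta^{(0)},\delta^{(1)},\delta^{(2)}$ lie above a barrier. Then the run never passes its midpoint. For if $\delta^{(k+1)}$ were the first value below the midpoint, (3) and Proposition 2.1 would give $\delta^{(k)}=(1+o(1))\delta^{(k+1)}$, so $\delta^{(k)}\in I$. Then (10) would give $\delta^{(k+1)}>\delta^{(k-1)}$, which is impossible.

Take $a=m^{2\varepsilon-1}n^2$. By (3), the first three margins exceed $ca$. Almost surely $\sigma B(v)>\beta v$ for some arbitrarily small $v$, and $ma^3\le1$. By Lemma 3.1, a barrier below $ca$ therefore exists with limiting probability as close to one as desired. So the final pair has $\delta\ge m^\varepsilon\nu$ with probability tending to one.

If that pair has $\delta\le\delta_0$, then $f\ge\kappa/2$. By (7), the set $\{s_1\le0,\ h_1>-1/2,\ h_2>-1/2\}$ has measure at least $c\delta>\nu$, so it contains training points.

Otherwise both norms are below $1/\delta_0$. In the coordinates of Lemma 2.1, the cube $(\delta_0/20)Q$ contains a point of $\mathcal A$, so both $h_j\ge-1/5$ on it. It also contains $cm$ points of $\mathcal B$, which proves both claims. □

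**Theorem 3.2 (Limit law of the testing error)** *Let $n\le m^{1/3-\varepsilon}$. At the end of a warm run, $z^1z^2/m-4\kappa\to0$ in probability, and the testing error satisfies*
$$\frac{m\cdot\mathrm{err}^3}{\lambda}\ \Longrightarrow\ \chi_1^2,\qquad\lambda=\frac{3p_0^2\,n\,(1-\rho^2)}{2(n-1)(3-\rho)^2}.$$

**Proof.** Passing to subsequences, assume that $\sigma$ and $\beta$ converge. Let $V$ be the last zero of $\sigma B(v)-\beta v$. By time inversion, $1/V$ is the first passage time of a Brownian motion to level $\beta/\sigma$. Hence $V$ has the law of $(\sigma/\beta)^2\chi_1^2$.

Take $a=m^{-1/3}$ and fix $v>0$. If $V>v$, then almost surely the path is positive somewhere beyond $v$. The barrier argument shows that the final pair satisfies
$$\liminf\Pr(m\delta_2^3>v)\ge\Pr(V>v).$$

Conversely, the final pair has $\delta_2\le\delta_0$ by Corollary 2.1. If $m\delta_2^3\ge v$, then (6) and (9) give
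$$|X(\delta_2)/\delta_2^3-\beta|\le C\delta_2^{1/2}+o(1).$$
Summing the maximal inequality over dyadic intervals excludes this for all $m\delta_2^3\ge v_1$, except with probability $O(1/v_1)$. On $[v,v_1]$, Lemma 3.1 excludes it with limiting probability at least $\Pr(V<v)$. Letting $v_1\to\infty$ proves $m\delta_2^3\Rightarrow V$.

Finally $f=\kappa+O(\eta)$, and by (7) the testing error is
$$p_0(\delta_1+\delta_2)/4+O(\delta^2)+\tilde O(\nu)=(1+o(1))\,p_0\delta_2/2.$$
Since $\lambda=(p_0/2)^3(\sigma/\beta)^2$, the theorem follows. □

**Remark 3.1** *The directions found are good. By (7), translating the final planes to $h_j=0$ would reduce the testing error to $\tilde O(n/m)$. What the algorithm misses is the right offsets and the zero objective that certifies separability.*

## 4 Progress Below the Threshold

From now on $n\ge m^{1/3+\varepsilon}$. We must determine the sign of the sum in (9), which so far was only an error term.

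Let $\xi$ denote the component of $x$ orthogonal to $u_1,u_2$. Given all values of $s_1,s_2$, the sample vectors $\xi$ have independent uniform directions. Put $\tau=n/(mL^4)$.

**Lemma 4.1 (Gain from overfitting)** *There is an affine function $\ell^\circ=w^\circ\xi-\tau$, determined by $\mathcal A$, such that with overwhelming probability $|w^\circ|\le\tau$, $s_1+\ell^\circ\ge0$ on $\mathcal A$, and $\ell^\circ\le-\tau/2$ on $\mathcal B$.*

**Proof.** Let $w^\circ=(2\tau/n)\sum\xi_a$, summed over the $O(n/L^4)$ points of $\mathcal A$ with $s_1\le2\tau$. The scalar product of any sample vector $\xi$ with the sum of the *other* vectors in this list is $O(n/L)$, by the subgaussian bound in (A1). So $\ell^\circ=(1+o(1))\tau$ at the listed points and $\ell^\circ=-(1+o(1))\tau$ at all others. Summing over the list gives $|w^\circ|^2=O(\tau^2/L^4)$. □

For a radius $R\in[\nu,m^{2\varepsilon}\nu]$, put $\omega=L^2R$ and
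$$\mathcal A_0=\mathcal A\cap\{s_1\le\omega\},\qquad\mathcal B_0=\mathcal B\cap\{-\omega\le s_1\le0<s_2\},\qquad\phi(w)=\min_{a\in\mathcal A_0}(s_1(a)+wa).$$
Thus $s_1+wx+c\ge0$ on $\mathcal A_0$ exactly when $c\ge-\phi(w)$. By (A2), $N:=|\mathcal A_0|\asymp m\omega$, so $N\ge n$. Also $\phi(w)\le CR$ for $|w|\le R$, because $W\cap\{s_1\le CR/2,\ wx\le CR/2\}$ contains sample points.

We shall use the following consequence of conditioning on $\mathcal A_0\cup\mathcal B_0$. If $\ell$ is determined by these points and $\|\ell\|=O(R)$, then with overwhelming probability
$$|\ell|=O(LR)=o(\omega)\quad\text{at all other sample points.}\tag{11}$$

**Lemma 4.2 (Nearly optimal normals form a thin set)** *Let $\psi$ be a continuous function on $\{|w|\le R\}$, determined by $\mathcal B_0$, with $\psi(0)\ge0$ and $\psi\le CR$. For $n^{-1/4}\le\theta\le1$, let $\mathcal N$ be the set where $\phi+\psi$ is within $\theta R$ of its maximum. Let $Z$ be a standard Gaussian vector in the space of $\xi$, independent of $\mathcal A_0,\mathcal B_0$. With overwhelming probability,*
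$$\sup_{w\in\mathcal N}|wZ|=O(R\sqrt{\theta N}).$$

**Proof.** Condition on all values of $s_1,s_2$ and on $\mathcal B_0$. Give the vectors $\xi_a$, $a\in\mathcal A_0$, independent random lengths so that they become standard Gaussian vectors $g_a=(1+e_a)\xi_a$. Then $e_a=\tilde O(n^{-1/2})$. Define $\phi^g$ as $\phi$, with $g_a$ in place of $\xi_a$.

A term $t$ of the minimum defining $\phi$ becomes $(1+e_a)t+\tilde O(R/\sqrt n)$. Hence $\phi$ and $\phi^g$ differ by $o(\theta R)$ wherever either is $O(R)$. This includes $\mathcal N$ and the maximizers of $\phi^g+\psi$. So on $\mathcal N$, the function $\phi^g+\psi$ is within $2\theta R$ of its maximum.

Let $\bar g$ be the mean of the $g_a$. Let $\Theta(\zeta)$ be the maximum of $\phi^g+\psi$ after each $g_a$ is replaced by $g_a-\bar g+\zeta$. The function $\Theta$ is $R$-Lipschitz and independent of $(\bar g,Z)$. The vectors $\bar g+\sqrt{\theta/N}\,Z$ and $\sqrt{1+\theta}\,\bar g$ have the same Gaussian law. Gaussian concentration [6] and $|\bar g|=O(1)$ give
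$$\Theta(\bar g+\sqrt{\theta/N}\,Z)\le\Theta(\sqrt{1+\theta}\,\bar g)+O(LR/\sqrt N)\le\Theta(\bar g)+O(\theta R).$$
The left side is at least $\Theta(\bar g)-2\theta R+\sqrt{\theta/N}\sup_{\mathcal N}wZ$. Apply this to $Z$ and to $-Z$. □

**Theorem 4.1 (Absence of early stationary pairs)** *Let $m^{1/3+\varepsilon}\le n\le m^{1-3\varepsilon}$. With probability tending to one, no stationary pair has $f\le\Lambda$ and $m^\varepsilon\nu\le\delta\le\delta_0$. Consequently every warm run ends with $\delta<m^\varepsilon\nu$ and testing error $\tilde O(m^\varepsilon n/m)$.*

**Proof.** Suppose there is such a pair. Since
$$\delta^{3/2}m^{-1/2}=(m/n^3)^{1/4}(\delta^3)^{1/4}(\delta n/m)^{3/4},$$
(A4) gives $D(\delta_2)+\mathcal E\le-\beta\delta^3/2+\tilde O(m^{-3\varepsilon/4}\delta\nu)$. If $\delta\ge\nu^{1/3}$, the other terms in (9) are $o(\delta^3)$, a contradiction. So assume $\delta<\nu^{1/3}$, in which case $\eta\le2m^{-\varepsilon/5}$.

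*The term $J_1$.* Take $R=C\nu\ge\|\ell_1\|$ and $\theta=m^{-\varepsilon/6}$. By symmetry, $J_1(\ell)=\kappa\ell(x^*)$ for a bounded vector $x^*$ in the span of $u_1,u_2$. Let $\psi(w)=-wx^*$, let $w^*$ maximize $\phi+\psi$, and put $\ell^*=w^*x-\phi(w^*)$. By (11), $s_1+\ell^*\in\mathcal K$. By Lemma 4.1,
$$J_1(\ell^*)=-\kappa\max(\phi+\psi)\le-\kappa\tau.$$
Comparing $h_1$ with $(s_1+\ell^*)/\delta_1$ in (5) gives $J_1(\ell_1)\le J_1(\ell^*)+\kappa\theta R$. Hence $J_1(\ell_1)\le-\kappa\tau/2$. Feasibility gives $J_1(\ell_1)\ge-\kappa(\phi+\psi)(\nabla\ell_1)$, so also $\nabla\ell_1\in\mathcal N$.

*The term $Y_1$.* Put $K=\theta^{-1/8}$. We claim that
$$Y_1(\delta_1,\ell_1)\ge J_1(\ell_1)-\tilde O(\nu/K).\tag{12}$$
Condition on the points with $s_1>0$, which determine $\mathcal N$. Lemma 4.2 and Gaussian concentration give $\mathbb E_Z\sup_{\mathcal N}wZ=\tilde O(\nu\sqrt{\theta n})$. Sudakov's inequality [17] says that a set of Gaussian width $g$ has an $r$-net of size $\exp(Cg^2/r^2)$. So the affine functions with $\|\ell\|\le R$ and $\nabla\ell\in\mathcal N$ have a $(\nu/K^2)$-net of size $\exp\tilde O(n/K^4)$.

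Fix $\ell$ of norm $O(\nu)$ and $a\asymp\delta$. Integrating in $s_1$ by (A1) shows that $Y_1(a,\ell)$ has mean $J_1(\ell)+\tilde O(a\nu)$. The conditioning changes this only by a factor $1+\tilde O(m^{-1/2})$. The summands, truncated at $L$, are nonzero with probability $\tilde O(\nu)$. By Bernstein's inequality, a deviation of $\nu/K$ has probability at most $2\exp(-n/(K^2L^C))$.

A union bound therefore covers all multiples $a$ of $\nu/K$ in the range considered, and all $\ell=\ell'-2\nu/K$ with $\ell'$ in the net. Round $\delta_1$ up to such an $a$, and take $\ell'$ nearest to $\ell_1$. By (A3), $|\ell_1-\ell'|\le\nu/K$ outside a set of $P_m$-measure $O(\nu/K^2)$. Hence
$$Y_1(\delta_1,\ell_1)\ge Y_1(a,\ell'-2\nu/K)-\tilde O(\nu/K^2),$$
which proves (12).

Thus $2J_j-Y_j\le-\kappa\tau/3$ for both planes. As $\tau=\nu/L^6$, this contradicts the first inequality in (9). The statement about warm runs follows from Corollary 2.1, (3) and (A1). □

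## 5 Exact Separation Below the Threshold

We now follow the run to its end, for $m^{1/3+\varepsilon}\le n\le m^{1/3+2\varepsilon}$ and small $\varepsilon$. Write $F\lesssim F'$ if $F\le n^{C\varepsilon}F'$ with $C$ absolute. Take $R=m^{2\varepsilon}\nu$. Up to such factors, $m$ equals $n^3$, and $\tau,\nu,R,\omega$ all equal $n^{-2}$.

With probability tending to one,
$$\#\{\text{sample points with }|s_1s_2|\le t\}\le L^3mt\qquad\text{for all }t>0.\tag{13}$$
Indeed the expected count is $O(Lmt)$ for $m^{-2}\le t\le1$, and Markov's inequality can be applied at each dyadic $t$. In particular $|s_1s_2|\gtrsim n^{-3}$ at every sample point.

For $H\ge0$, let $\Delta(H)$ be the largest $\delta$ for which some affine $\ell$ satisfies
$$|\nabla\ell|\le R,\qquad s_1+\ell\ge0\ \text{ on }\mathcal A_0,\qquad P_m[1_{\mathcal B_0}s_2(\delta+s_1+\ell)_+]\le H.$$
This is the widest margin that one plane can reach with loss $H$. It is concave and nondecreasing in $H$, and $\Delta(0)\ge\tau/2$ by Lemma 4.1. Also
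$$\Delta(H)=\max_{|w|\le R}(\phi+\psi_H)(w),\qquad\psi_H(w)=\max\{t:P_m[1_{\mathcal B_0}s_2(t+s_1+wx)_+]\le H\}.$$
For $H\le R^2$ we have $\psi_H\le CR$, since $\{-R\le s_1\le0,\ s_2\ge c,\ wx\ge-C'R\}$ has $P_m$-measure at least $cR$. So the optimal $\delta$ and $\|\ell\|$ are $O(R)$. This remains true after any one point is deleted.

The next lemma is a strict form of the known monotonicity of sampled optimal values in the sample size [11].

**Lemma 5.1 (Strict scaling of the margin)** *Let $q=n^{-1/300}$. With probability tending to one, for all $0\le H\le R^2$,*
$$\Delta((1-2q+2q^2)H)\ge(1-q)\Delta(H)+q\tau/4.\tag{14}$$

**Proof.** *Reduction.* In the slab $|s_1|\le\omega$, evaluate $\ell$ and $s_2$ at $x'$ instead of $x$. This changes $\ell$ by $O(R\omega)$. By (13), it changes $s_2$ by a relative amount $\lesssim1/n$. By concavity, $\Delta$ changes by $\lesssim R/n$.

Next make $s_1$ uniform within the slab, keeping the mass of the slab. The likelihood ratio of the sample is $(1+O(\omega^2))^m=1+o(1)$. It suffices to treat this model. Lemma 4.1 and the bounds just stated hold in it with the same proofs.

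*Concentration.* Fix $H$. For each of the $N'$ points $i$ of $\mathcal A_0\cup\mathcal B_0$, let $(\Delta_i,\ell^i)$ be optimal when that point is deleted. Then $\Delta_i\ge\Delta$, and deleting any other point has no effect. By independence, $|\ell^i(x_i')|=O(LR)$ with overwhelming probability.

Adding $\pm CLR\,x_i'x/n$ to $\ell^i$ restores the constraint at point $i$, or removes its loss. By (A5), this changes the other values and the gradient by $\lesssim R/\sqrt n$. We compensate by raising the constant term, lowering $\delta$, and multiplying $(\delta,\ell)$ by $1-O(L/\sqrt n)$. Multiplying by a number below one preserves feasibility. Hence $\Delta_i-\Delta\lesssim R/\sqrt n$.

Now average the $N'$ solutions. Each point is mishandled by at most one of them. By convexity the average becomes feasible after shifting its constant term and its $\delta$ by $O(LR/N')$. Hence $\sum_i(\Delta_i-\Delta)\lesssim R$.

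The Efron–Stein inequality [6] bounds the variance of $\min\{\Delta,1\}$ by the expected sum of its squared changes under deletion. This is $\lesssim R^2/\sqrt n$. Its mean $\mu(H)$ is continuous, nondecreasing and $O(R)$. Apply Chebyshev's inequality at $O(n^{1/10})$ equally spaced levels of $\mu$, and use monotonicity between them. We get
$$\sup_{H\le R^2}|\Delta(H)-\mu(H)|\le2Rn^{-1/10},\tag{15}$$
except with probability $\lesssim n^{-1/5}$.

*Coupling.* Form a second sample by treating each point with $-\omega\le s_1\le0$ independently, as follows. With probability $1-q$, keep $x'$ and multiply $s_1$ by $1-q$. Otherwise draw a fresh $x'$, and draw $s_1$ uniformly from $[-\omega,-(1-q)\omega]$. The second sample has the same law as the first.

From an optimal $(\delta,\ell)$ for the first sample, define
$$\hat\ell=(1-q)\ell+q\ell^\circ,\qquad\hat\delta=(1-q)\delta+q\tau/2.$$
Then $|\nabla\hat\ell|\le R$ and $s_1+\hat\ell\ge0$ on $\mathcal A_0$. Each retained point has at most $1-q$ times its old loss. The fresh points have no loss, with overwhelming probability.

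The old losses of the retained points have expected total at most $(1-q)H$. By Markov's inequality, with probability at least $q^2/3$ the new loss is at most
$$(1-q)^2(1+q^2)H\le(1-2q+2q^2)H.$$
As $q^2$ is much larger than $n^{-1/5}$, this event meets (15) for both samples. Therefore
$$\mu((1-2q+2q^2)H)\ge(1-q)\mu(H)+q\tau/2-4Rn^{-1/10}.$$
Since $Rn^{-1/10}=o(q\tau)$, another use of (15) gives (14). □

It remains to control the interaction of the two planes. Consider a pair with $\delta_j+\|\ell_j\|=O(R)$. Put $U=n^{-3/2}$, $d_j=\delta_j+\ell_j$, and
$$H_j=P_m[1\{s_j\le0\}(s_{j'})_+y_j],\qquad H=H_1+H_2,\qquad t_j=U^{-1}\max_{|s_j|>\omega}|d_j|,$$
where the maximum is over sample points. We always have $|d_j|\lesssim U$, so $t_j\lesssim1$. Let $G_*=n^{-6+1/50}$.

**Lemma 5.2 (Decoupling of the planes)** *For such a pair,*
$$|G-H|\lesssim(n^{-1/2}+t_1t_2n^{-1/100})H\qquad\text{if }G\ge G_*,\tag{16}$$
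$$|G-H|\lesssim(n^{-1/2}+t_1t_2)H\qquad\text{if }t_1t_2\le n^{-1/20}.\tag{17}$$

**Proof.** Up to symmetry, a point contributing to $G$ or $H$ has $s_1\le0<y_1$, and has $s_2>0$ or $y_2>0$. Its two contributions differ by at most $y_1|d_2|$. If $|d_2|<|s_2|$, then $s_2>0$, and the relative difference is at most $|d_2|/s_2$.

If $|s_1|\le\omega$, then $|s_2|\gtrsim1/n$ by (13). The relative difference is then $\lesssim n^{-1/2}$.

Otherwise $|s_1|$ and $y_1$ are at most $t_1U$. Then $|s_2|\gtrsim U$ exceeds $\omega$, so $|d_2|\le t_2U$. Consequently
$$y_1|d_2|\le t_1t_2n^{-3},\qquad |d_2|/|s_2|\le t_1t_2n^{-3}/|s_1s_2|.$$
The second bound and (13) give (17). For (16), use the second bound where $|s_1s_2|\ge n^{-3+1/100}$. There are $\lesssim n^{1/100}$ other points. By the first bound they contribute $\lesssim t_1t_2n^{-6+1/100}\le t_1t_2n^{-1/100}G$. This shows first that $G\le2H$, and then (16). □

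**Lemma 5.3 (Comparison with the widest margin)** *With probability tending to one, the following holds. Let $h_1$ be a best response to $h_2$, with $\delta_j+\|\ell_j\|=O(m^\varepsilon\nu)$. Suppose $H>0$ and $|G-H|\le\theta H$, where $n^{-1/4}\le\theta=o(1)$. Then*
$$\tau/4\le\delta_1\le\Delta(H_1),\qquad t_1\lesssim\theta^{1/2},$$
*and for every multiple $H'$ of $m^{-10}$ in $[0,R^2]$,*
$$(1+\theta)(H'+H_2)\,\delta_1\ge(1-\theta)H\,\Delta(H').\tag{18}$$

**Proof.** Let $\ell'$ attain $\Delta(H')$. By (11), applied to each of the polynomially many $H'$, the function $(s_1+\ell')/\Delta(H')$ lies in $\mathcal K$. It has no loss where $s_1<-\omega$, and its value of $t_1$ is $\lesssim n^{-1/2}$. Apply (17) to this competitor. Since $h_1$ does at least as well, (18) follows.

By (A2) and (A3), $H_1\le R^2$. By (13), all weights $s_2$ in $\mathcal B_0$ exceed $m^{-2}$. So rounding a loss level down to a multiple of $m^{-10}$ lowers $\psi$ and $\Delta$ by at most $m^{-7}$.

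Let $H'$ be the rounded value of $H_1$, and let $w=\nabla\ell_1$. By (18) and feasibility,
$$(1-2\theta)\Delta(H')\le\delta_1\le(\phi+\psi_{H_1})(w)\le(\phi+\psi_{H'})(w)+m^{-7}.$$
This gives both bounds on $\delta_1$, and shows that $w$ is within $O(\theta R)$ of maximizing $\phi+\psi_{H'}$. Apply Lemma 4.2 for all $H'$ and all dyadic tolerances. For $Z$ take, in turn, the vector $\xi$ of each sample point outside the slab, given an independent Gaussian length. At all those points $|d_1|\lesssim R\sqrt{\theta n}$, so $t_1\lesssim\theta^{1/2}$. □

**Theorem 5.1 (Success of UBPA)** *There is an absolute $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $m^{1/3+\varepsilon}\le n\le m^{1/3+2\varepsilon}$, then with probability tending to one every warm run ends with $z^1z^2=0$.*

**Proof.** By Theorem 4.1 the final pair has $\delta<m^\varepsilon\nu$.

*The final pair has $G<G_*$.* Otherwise, by (16), Lemma 5.3 applies to both planes with $\theta\lesssim n^{-1/100}$. In (18), let $H'$ be $(1-2q+2q^2)H_1$ rounded down. By (14), $\Delta(H')\ge(1-q+q')\delta_1$, where $q'=q\tau/(5R)\gtrsim q$. Hence
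$$(1+\theta)\big[(1-2q+2q^2)H_1+H_2\big]\ge(1-\theta)(1-q+q')H.$$
Adding the symmetric inequality gives $q'\le q^2+3\theta$. This is false for small $\varepsilon$.

*The first pair with small $G$.* Let $(h^k,h^{k+1})$ be the first pair with $\delta<m^\varepsilon\nu$ and $G<G_*$. By (3) and $\delta^{(0)}\ge m^{-1/4}$, we have $k\to\infty$. The 50 preceding pairs have $\delta_j+\|\ell_j\|=O(m^\varepsilon\nu)$. They also have $G\ge G_*$, either by the choice of $k$ or because $f\ge\kappa/2$ when $\delta\ge m^\varepsilon\nu$.

Write $t^{(i)}$ for the value of $t_j$ belonging to $h^i$. For these 50 pairs, (16) and Lemma 5.3 give
$$(t^{(i+1)})^2\lesssim n^{-1/4}+t^{(i+1)}t^{(i)}n^{-1/100}.$$
So $t^{(i+1)}\le n^{-1/9}+n^{-1/200}t^{(i)}$, and therefore $t^{(k)}\le n^{-1/10}$.

Say $h_2=h^k$ and $h_1=h^{k+1}$. We may assume $G>0$. Then (17) and Lemma 5.3 give $t_1\lesssim n^{-1/20}$ and $\delta_1\ge\tau/4$.

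*Plane 1 has no loss on its own face.* Suppose a sample point $b$ has $s_1\le0<s_2$ and $y_1>0$. Let $v(x)=-bx/(4L\sqrt n)$. By (A5), $|v|\le1/4$ at all other sample points. Hence $h_1+r(h_1+\tfrac14+v)\in\mathcal K$ for $r>0$. For small $r$, its objective against $h_2$ is at most
$$(1+r)f-\frac{r\sqrt n\,y_2(b)}{4Lm\,\delta_2}.$$
Since $h_1$ is a best response,
$$y_2(b)\le\frac{4LmG}{\delta_1\sqrt n}\lesssim Un^{1/50}.$$
Thus $s_2(b)\le y_2(b)+|d_2(b)|\lesssim Un^{1/50}$. Also $|s_1(b)|\le\max\{\omega,t_1U\}\lesssim Un^{-1/20}$. The product is $\lesssim n^{-3-3/100}$, contradicting (13). So $y_1=0$ at all sample points with $s_1\le0<s_2$.

*The next linear program has value zero.* Take the function attaining $\Delta(0)$ for plane 2. By (11) it is feasible. It has no loss where $s_2\le0<s_1$ or $s_2<-\omega$. The only points of $\mathcal B$ not yet covered have $-\omega\le s_2\le0$ and $s_1\le0$. There $|s_1|\gtrsim1/n$ exceeds $|d_1|$, so $y_1=0$. Every best response to $h_1$ therefore has $f=0$. □

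## 6 Conclusion

On its original test problem, warm-started UBPA has a threshold at $m=n^{3+o(1)}$. Slightly below it, overfitting carries the algorithm to an exact separation. Above it, sampling noise stops the algorithm at an objective of order $m$. Across the threshold the testing error rises from at most about $n^{-2}$ to about $n^{-1}$.

Exact separation is proved only for $m=n^a$ with $a$ near 3, although the error bound holds for all $1<a<3$. The positive results and the limit law need a warm start, while the failure theorem does not. We have not analyzed partially solved subproblems, the starting heuristic and safeguards of [3], or the coupled program. All the random tests of UBPA reported in [3] have $m\le n^3$, which is consistent with these asymptotic results.

## A Estimates for Random Points on a Sphere

The following facts come from the explicit densities of coordinates on the sphere; see also [17].

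**(A1)** We have $x=s_1u_1+(1-s_1^2/n)^{1/2}x'$, where $x'$ is uniform on the equator $s_1=0$ and independent of $s_1$. The density of $s_1$ is $p_0+O(s_1^2)$, where
$$p_0=\frac{\Gamma(n/2)}{\sqrt{\pi n}\,\Gamma((n-1)/2)}\asymp1.$$
Projections of dimension at most four have bounded densities, which are bounded below on the cube $[-1,1]^4$ or its lower-dimensional analogue. Affine functions satisfy $P\{|\ell|>t\|\ell\|\}\le Ce^{-ct^2}$.

**Lemma A.1 (Uniform sample estimates)** *The following hold with overwhelming probability.*

**(A2)** *For every intersection $S$ of at most 20 halfspaces, $P_mS\le2PS+\nu$ and $PS\le2P_mS+\nu$.*

**(A3)** *For every set $S$ with $P_mS=p$ and every affine $\ell$,*
$$P_m[1_S\ell^2]\le C(\nu+p\log(e/p))\|\ell\|^2.$$
*Consequently $P_m[1_S|\ell|]=\tilde O((p+\nu)\|\ell\|)$, and $P_m\{|\ell|>K\|\ell\|\}\le C\nu/K^2$ for $K\ge L$.*

**(A4)** *Let $I\subset[-1,1]$ be any interval, of length $a$. Let $g$ be $(s_2)_+$ or the indicator that $s_2$ lies in any interval. Then*
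$$(P_m-P)[g1\{s_1\in I\}]=\tilde O(\sqrt{a/m}+1/m).$$
*If $a\ge\nu$, then $(P_m-P)[g\ell1\{s_1\in I\}]=\tilde O(\sqrt{a\nu}\,\|\ell\|)$ for all affine $\ell$.*

**(A5)** *All sample points have $|s_j|\le L$. Distinct sample points have scalar products at most $L\sqrt n$ in absolute value, and so do their images $x'$.*

**Proof.** The sets in (A2) cut out at most $e^{CnL}$ subsets of any $2m$ points. The relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1] bound the failure probability by $e^{CnL-cm\nu}$.

For (A3), a matrix of $k$ sample points has squared norm at most $C(n+k+t^2)$, except with probability $2e^{-t^2}$ [17, Theorem 4.6.1]. Take $t^2=k\log(em/k)+L^2$ and sum over all subsets. The first consequence is the Cauchy–Schwarz inequality. The second follows by taking $S=\{|\ell|>K\|\ell\|\}$.

For (A4), apply Bernstein's inequality with endpoints on a grid of spacing $1/m$, and round the endpoints. For its second part, do this for each coordinate of $(1,x)$.

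Finally, (A5) follows from the tail bound in (A1), which is the concentration of measure on the sphere [10], and a union bound. □
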